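# Smooth Obstacle Reshaping in Any Dimension with Optimal Clearance Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any nonempty closed obstacle set in $\mathbb R^n$ can be virtually enlarged so that, within a prescribed distance $\alpha$ of the new boundary, projections are unique and the signed distance is smooth. The bounds on its derivatives of every order depend neither on the obstacles nor on $n$. The clearance lost is at most $C\sqrt n\,\alpha$, where $C$ is a large absolute constant. A robot that knows its position recovers the nearby part of the modified set from one exact omnidirectional range scan, despite occlusions. For a point robot the exponent $1/2$ is optimal: any method with dimension-free bounds on $k\ge3$ derivatives loses at least order $n^{1/2-1/k}\alpha$. Among methods that commute with coordinate reflections, the order $\sqrt n\,\alpha$ is exact. As an application, a hybrid feedback steers a single integrator safely to its target from the target's whole component of the modified free space, in any bounded workspace of dimension $n\ge2$ in which the target has enough clearance.

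## I. Introduction

Many feedback laws for obstacle avoidance are built from the distance to the obstacles and the direction of the nearest obstacle point. Their guarantees require these quantities to be regular. In [1], boundary following is analyzed for smooth, well separated obstacles. In [2], an $n$-dimensional controller is obtained for a free space of class $C^2$ with positive reach. In [3], a smoother controller, intended for use with higher-order dynamics, assumes unique projections and a distance function of class $C^k$. These hypotheses fail in the corner of a room, and they hold with no useful constants between two nearly touching obstacles.

In [4], Sawant, Polushin and Tayebi proposed to create the regularity instead of assuming it. They replace the obstacles by their morphological closing with a ball of radius $\alpha$, and design a planar hybrid controller for the result. The closing is defined in every dimension. As they point out, however, it need not have unique projections, so a condition on the arrangement of the obstacles remains [4, Assumption 2]. It also gives no higher-order smoothness. Passing to a smallest superset of reach $\alpha$ is not an alternative, because such a set need not exist [5].

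The closest geometric result known to us is the chopping theorem of Cheeger and Gromov [6]. It encloses an arbitrary set in a nearby smooth domain of bounded curvature. It rests on the quantitative Sard theorem of [7], and its constants depend on the dimension in an unspecified way. In [8], closed subsets of Hilbert space are approximated by smooth domains, without uniform bounds. In [9], manifolds that already have positive reach are smoothed with almost no loss of reach.

We ask how much free space must be given up to make arbitrary obstacles regular to every order, and whether a robot can do this without a map. The dependence on $n$ matters because, in a configuration space, $n$ counts the degrees of freedom. We prove the following.

1. *Arbitrary obstacles, all orders:* an explicit operator produces unique projections and dimension-free bounds on every derivative of the distance, and loses $O(\sqrt n\,\alpha)$ of clearance (Theorem 1).
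2. *One scan suffices:* near the robot, reshaping the currently visible obstacle points gives exactly the same set as reshaping the whole environment (Theorem 1). Position and range measurements are assumed exact.
3. *Optimality for point robots:* no operator with such derivative bounds has an exponent below $1/2$. For operators commuting with coordinate reflections, unique projections alone cost $\sqrt n\,\alpha/2$ (Theorem 2).

The main difficulty is to keep the gradient of a defining function away from zero, uniformly in $n$. We do not search for a good level with Sard's theorem. We average a monotone threshold function over a random rounding of the position, and prove that the zero level of the average is always good. This step was suggested by the fact that linear threshold functions have Fourier weight bounded below on the first two levels [10].

Sections II and III give the preliminaries and the problem. Section IV contains the operator and the lower bounds. Sections V and VI apply the operator to hybrid navigation, and Section VII discusses its evaluation from sensor data. All proofs are in the Appendix.

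## II. Notations and Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear maps. The closed ball with center $x$ and radius $r$ is $\mathcal B_r(x)$. A set $\mathcal A$ has interior $\mathcal A^\circ$, boundary $\partial\mathcal A$ and dilation $\mathcal D_r(\mathcal A)=\{x:d(x,\mathcal A)\le r\}$. A constant is *absolute* if it depends on nothing, except possibly an order of differentiation shown as its index.

### B. Reach and regular sets

A closed set $\mathcal M$ has *reach at least* $\alpha$ if every point at distance less than $\alpha$ from it has a unique closest point in it. Its signed distance is $\delta(x)=d(x,\mathcal M)-d(x,\mathbb R^n\setminus\mathcal M)$.

We call $\mathcal M$ *$(\alpha,k,\Gamma)$-regular* if, on the tube $\{|\delta|<\alpha\}$, every point has a unique closest point on $\partial\mathcal M$, the function $\delta$ is $C^k$, and
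$$\|D^j\delta\|\le\Gamma\alpha^{1-j},\qquad 1\le j\le k .$$
Such a set has reach at least $\alpha$. The conditions are vacuous for $\mathcal M=\mathbb R^n$.

### C. Two inequalities for product measures

Let $X=(X_1,\dots,X_m)$ have independent components, each taking finitely many values.

*Harris's inequality* [11, Theorem 2.15]: if the $X_i$ are real and $f,g$ are nondecreasing in each variable, then $\operatorname{Cov}(f(X),g(X))\ge0$.

*The Efron–Stein inequality* [11, Theorem 3.1]: if $X^{(i)}$ is obtained by resampling $X_i$ independently, then
$$\operatorname{Var}f(X)\le\sum_i\mathbb E\big(f(X)-f(X^{(i)})\big)_+^2 .$$

For a function of binary variables, an *increment* in one variable is the change in value when that variable goes from $0$ to $1$ and the others are fixed.

### D. Hybrid system framework

We use the solution concept of [12]. A solution follows a differential equation in a flow set $\mathcal F$ and may jump in a jump set $\mathcal J$. It is maximal if it has no extension, and complete if its hybrid time domain is unbounded.

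## III. Problem Formulation

The robot is a ball with center $x\in\mathbb R^n$ and radius $r_a\ge0$, safety margin included. The obstacles, together with the exterior of the workspace, form a nonempty closed set $\mathcal O$. We abbreviate $d(x)=d(x,\mathcal O)$.

The robot knows $x$ and has a sensor of range $R_s$. Its *scan* $\mathcal S(x)$ is the closure of the set of $q\in\mathcal O\cap\mathcal B_{R_s}(x)$ for which the half-open segment $[x,q)$ misses $\mathcal O$.

Fix $\alpha>0$. A *reshaping operator* assigns to each $\mathcal O$ a closed set $\mathbf M(\mathcal O)\supset\mathcal D_{r_a}(\mathcal O)$. We put $\mathbf M(\emptyset)=\emptyset$. The *cost* of the operator is the least $\lambda$ such that
$$\mathbf M(\mathcal O)\subset\mathcal D_{r_a+\lambda\alpha}(\mathcal O)\quad\text{for all }\mathcal O .$$
Every position and every path with clearance greater than $r_a+\lambda\alpha$ therefore remains free. We seek an operator such that:

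1. its values are regular to every order, with absolute constants;
2. it can be evaluated near the robot from the current scan;
3. its cost grows as slowly as possible with $n$.

## IV. Obstacle Reshaping

### A. Random rounding

A *label* is a pair $(z,b)\in\mathbb Z\times\{0,1\}$. Let $\Omega$ be the set of $n$-tuples of labels. We attach a random element $\omega(x)\in\Omega$ to each $x\in\mathbb R^n$.

Choose consecutive integers $z_i^0$ (even) and $z_i^1$ (odd) with $x_i$ between them, and put $t_i=|x_i-z_i^0|\in[0,1]$. Let $A_1,B_1,\dots,A_n,B_n$ be independent bits with
$$\mathbb P(A_i=1)=p(t_i):=\frac{1-\tanh(\cot\pi t_i)}2,\qquad \mathbb P(B_i=1)=\sin^2\frac{\pi t_i}2, \tag{1}$$
where $p(0)=0$ and $p(1)=1$. Set $\omega_i(x)=(z_i^{A_i},B_i)$. The law of $\omega(x)$ does not depend on the choice made when $x_i$ is an integer. Write
$$V_i=\operatorname{Var}B_i=\tfrac14\sin^2\pi t_i,\qquad W_i=\operatorname{Var}A_i=\frac1{4\cosh^2(\cot\pi t_i)},\qquad s^2=\sum_iV_i .$$
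Since $\cosh^2y\ge1+y^2$, we have $W_i\le V_i$.

The two bits have different roles. The flatness of $p$ at its endpoints gives smoothness across cell boundaries. The bits $B_i$ keep the gradient from degenerating there.

**Lemma 1.** There are absolute constants $K_k\ge1$ such that, for every $n$ and every $\chi:\Omega\to[-1,1]$, the function $U(x)=\mathbb E\,\chi(\omega(x))$ is smooth and satisfies $\|D^kU\|\le K_k$ for all $k\ge1$.

*Proof.* See Appendix A.

For the construction, we choose the unit of length so that
$$\alpha=\alpha_0:=1/(200K_2). \tag{2}$$

### B. The operator

Put $\rho=100\sqrt n$ and $L=r_a+1100\sqrt n$. We first apply the regularization of Lasry and Lions [13] to the distance:
$$\tilde d(x)=\max_{z\in\mathbb R^n}\min_{y\in\mathbb R^n}\Big\{d(y)+\frac{\|y-z\|^2}{4\rho}-\frac{\|z-x\|^2}{2\rho}\Big\},\qquad F=\frac{\sqrt n}{100}\,(\tilde d-L). \tag{3}$$

**Lemma 2.** One has $d-\rho\le\tilde d\le d$, and $\tilde d(x)$ depends only on the values of $d$ on $\mathcal B_{3\rho}(x)$. The function $F$ is $C^1$, and $\nabla F$ is Lipschitz with constant $\varepsilon:=10^{-4}$.

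*Proof.* See Appendix B.

For a label $\sigma=(z,b)$, let $r(\sigma)=b$ if $z$ is even and $r(\sigma)=b+1$ if $z$ is odd. Define an interval and a parabola on it by
$$I_\sigma=[z-r(\sigma),\,z+r(\sigma)],\qquad \beta_\sigma(y)=r(\sigma)^2-(y-z)^2 .$$
The *score* of $\omega\in\Omega$ is
$$G(\omega)=\max\Big\{F(y)+\sum_i\beta_{\omega_i}(y_i)\ :\ y_i\in I_{\omega_i}\text{ for all }i\Big\}. \tag{4}$$
Let $\chi=1$ where $G>0$ and $\chi=-1$ elsewhere. The modified obstacle set is
$$\mathbf M(\mathcal O)=\{x:U(x)\le0\},\qquad U(x)=\mathbb E\,\chi(\omega(x)). \tag{5}$$

Call a score *admissible at* $x$ if $G(\omega(x))$, as a function of the $2n$ bits, has the following two properties.

- **(P1)** It is nondecreasing in every bit.
- **(P2)** It equals $\sum_i\ell_i(A_i,B_i)+N$, where $\mathbb E|N|\le s/110$. Moreover, there are numbers $\mu_i\ge1$ such that all increments of $\ell_i$ lie in $[0,5\mu_i]$ and its increments in $B_i$ are at least $\mu_i$.

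**Lemma 3.** The score (4) is admissible at every point.

*Proof.* See Appendix C.

The next lemma is the central estimate. It needs no upper bound on the $\mu_i$.

**Lemma 4.** Let $U$ be defined by (5) from any score that is admissible at $x$. If $U(x)=0$, then $\|\nabla U(x)\|\ge1/100$.

*Proof.* See Appendix D.

**Lemma 5.** Suppose that $U$ satisfies the bounds of Lemma 1 and that $\|\nabla U\|\ge1/100$ on $\{U=0\}$. Then $\{U\le0\}$ is $(\alpha_0,k,\Gamma_k)$-regular for every $k$, with absolute constants $\Gamma_k$.

*Proof.* See Appendix E.

**Theorem 1.** There are absolute constants $C$ and $\Gamma_k$ with the following property. For all $n\ge1$, $\alpha>0$ and $r_a\ge0$, and every nonempty closed $\mathcal O\subset\mathbb R^n$, the operator (5) satisfies:

- i) $\mathcal D_{r_a}(\mathcal O)\subset\mathbf M(\mathcal O)^\circ$ and $\mathbf M(\mathcal O)\subset\mathcal D_{r_a+C\sqrt n\,\alpha}(\mathcal O)$;
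- ii) $\mathbf M(\mathcal O)$ is $(\alpha,k,\Gamma_k)$-regular for every $k$;
- iii) if $R_s\ge r_a+2C\sqrt n\,\alpha$ and $x\notin\mathbf M(\mathcal O)^\circ$, then
$$\mathbf M(\mathcal S(x))\cap\mathcal B_\alpha(x)=\mathbf M(\mathcal O)\cap\mathcal B_\alpha(x);$$
- iv) $\mathbf M$ preserves inclusion, and commutes with permutations and sign changes of the coordinates.

*Proof.* See Appendix F.

**Remark 1.** Item ii) provides the unique projections of [4, Lemma 3] with no condition on the obstacles, and the smoothness of the distance assumed in [2], [3]. By iii), all scans taken in the modified free space describe one fixed set. A controller that reads the distance and normal within range $\alpha$ can thus be analyzed as if $\mathbf M(\mathcal O)$ were the physical obstacle.

### C. Lower bounds on the cost

The next lemma says that a function with several bounded derivatives cannot distinguish two fine interlaced grids, although in high dimension they are far apart. That smoothness beyond $C^{1,1}$ is obstructed in infinite dimension goes back to Nemirovskii and Semenov [14].

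**Lemma 6.** Let $a>0$ and $k\ge1$. Let $\mathcal E_0$, respectively $\mathcal E_1$, be the set of points $(j_1a,\dots,j_na)$ with all $j_i\in\{0,\dots,k\}$ even, respectively odd. If $f\in C^k(\mathbb R^n)$ equals $0$ on $\mathcal E_0$ and $1$ on $\mathcal E_1$, then
$$\sup\|D^kf\|\ge\frac{2^{k-1}}{na^k}.$$

*Proof.* See Appendix G.

**Theorem 2.** Let $r_a=0$, and consider any reshaping operator on $\mathbb R^n$, with full knowledge of $\mathcal O$ allowed.

- i) If all its values are $(\alpha,k,\Gamma)$-regular for some $k\ge3$, then its cost is at least $c\,n^{1/2-1/k}-\tfrac12$, where $c=c(k,\Gamma)>0$.
- ii) If all its values have reach at least $\alpha$, and it commutes with the reflections $x_i\mapsto-x_i$, then its cost is at least $\sqrt n/2$.

*Proof.* See Appendix H.

By i), no family of operators satisfying Theorem 1 ii), with any constants independent of $n$, has cost $O(n^\theta)$ with $\theta<1/2$. By ii), the optimal cost among reflection-symmetric operators is $\Theta(\sqrt n)$.

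**Remark 2.** The obstruction also applies to feedback laws that use no reshaping. Take $\mathcal O=\mathcal E_0$ with $a=R/\sqrt n$. A $C^k$ vector field $u$ that keeps the complement of this finite set forward invariant must vanish on it. Suppose that $u$ equals a constant unit velocity $v$ wherever $d\ge R$. Then Lemma 6, applied to $v^\top u$, gives $\sup\|D^ku\|\ge2^{k-1}n^{k/2-1}R^{-k}$.

## V. Hybrid Control for Obstacle Avoidance

We illustrate Theorem 1 on the system $\dot x=u$, with the target at the origin.

**Assumption 1.** One has $n\ge2$, the set $\mathbb R^n\setminus\mathcal O$ is bounded, and $d(0)>r_a+(C\sqrt n+1)\alpha$.

Let $\delta$ be the signed distance of $\mathbf M(\mathcal O)$, and let $\nu=\nabla\delta$ on the tube. Then $\delta(0)>\alpha$. Let $\mathcal V$ be the component of $\{\delta\ge0\}$ containing the origin. It is compact and collision-free. It contains every point joined to the origin by a path of clearance greater than $r_a+C\sqrt n\,\alpha$.

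### A. Hybrid control design

We keep the two modes and the progress rule of [4], which descend from bug algorithms [15]. Rotation around the obstacle is replaced by an open-loop tour of its surface, in the spirit of universal traversal sequences [16].

Fix a smooth function $\varpi$ supported in $(0,1)$ with integral $1$. A *pulse* is a signal $a\,\varpi(\cdot)e_i$ of unit duration, where $a\in\mathbb Q\cap[-1,1]$ and $e_i$ is a coordinate vector. Enumerate all finite words of pulses. The signal $w:[0,\infty)\to\mathbb R^n$ plays each word in turn, followed by the same word in reverse order with opposite signs.

The controller has a mode $m\in\{0,1\}$, a hit distance $h\ge0$ and a timer $\tau\ge0$. For a gain $\kappa>0$, the flow is
$$u=\begin{cases}-\kappa x,&m=0,\\ (I-\nu\nu^\top)\,w(\tau),&m=1,\end{cases}\qquad \dot\tau=m,\quad \dot h=0,\quad\dot m=0. \tag{6}$$

### B. Flow and jump sets

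All sets are restricted to $x\in\mathcal V$. For the *move-to-target* mode $m=0$,
$$\mathcal J_0=\{\delta\le\tfrac\alpha2,\ x^\top\nu\ge0\},\qquad \mathcal F_0=\{\delta\ge\tfrac\alpha2\}\cup\{\delta\le\tfrac\alpha2,\ x^\top\nu\le0\}.$$
For the *obstacle-avoidance* mode $m=1$,
$$\mathcal J_1=\{\delta\le\tfrac\alpha2\}\cap\{\|x\|\le h-\tfrac\alpha4\ \text{ and }\ x^\top\nu\le-\tfrac12\|x\|\},$$
$$\mathcal F_1=\{\delta\le\tfrac\alpha2\}\cap\{\|x\|\ge h-\tfrac\alpha4\ \text{ or }\ x^\top\nu\ge-\tfrac12\|x\|\}.$$

### C. Update law

A jump from $\mathcal J_0$ sets $(h,\tau,m)$ to $(\|x\|,0,1)$. A jump from $\mathcal J_1$ sets $m$ to $0$.

## VI. Stability Analysis

**Lemma 7.** Under Assumption 1, every avoidance phase that begins with a jump from $\mathcal J_0$ ends after finite time with a jump from $\mathcal J_1$.

*Proof.* See Appendix I.

**Theorem 3.** Under Assumption 1, every maximal solution starting at $x_0\in\mathcal V$ with $m=0$ has the following properties:

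- i) it is complete, and $x$ stays in $\mathcal V$;
- ii) $x$ converges to the origin, and $x(t)=e^{-\kappa t}x_0$ if $\|x_0\|\le\alpha/2$;
- iii) it has at most $8\|x_0\|/\alpha$ jumps.

*Proof.* See Appendix J.

## VII. Sensor-Based Implementation Procedure

At each instant the robot performs three steps.

1. It takes the scan $\mathcal S(x)$.
2. It evaluates (3)–(5) on $\mathcal B_\alpha(x)$, with $\mathcal S(x)$ in place of $\mathcal O$.
3. If the resulting set is closer than $\alpha$, it reads off $\delta(x)$ and $\nu(x)$. Otherwise $\delta(x)\ge\alpha$, and (6) needs neither quantity.

By Theorem 1 iii), these are the true values, and no earlier scan has to be stored.

Step 2 involves the nonconvex optimization (3), for which we claim no efficient algorithm. At a higher cost in clearance, the optimization can be dropped. For $\omega=((z_i,b_i))_{i\le n}$, define, in the units (2),
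$$G^\flat(\omega)=\sum_ir(\omega_i)+\frac{d(z)-r_a-230n}{110}. \tag{7}$$

**Proposition 1.** With the score $G^\flat$, Theorem 1 holds with $n$ in place of $\sqrt n$. The value $U(x)$ can then be estimated to accuracy $\eta$, with failure probability at most $\gamma$, from $\lceil2\eta^{-2}\log(2/\gamma)\rceil$ evaluations of $d$.

*Proof.* See Appendix K.

## VIII. Conclusion

Arbitrary obstacles can be made regular to every order, from a single scan, at a clearance cost of order $\sqrt n$. For point robots the exponent is optimal among all operators with dimension-free bounds of every order, and the order is exact among reflection-symmetric operators.

For one fixed $k\ge3$ and no symmetry, our bounds differ by a factor $n^{1/k}$. We give no lower bound for unique projections alone without symmetry. The constants are far too large for direct use on a robot, measurement noise is not treated, and Theorem 3 gives no bound on the travel time.

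## Appendix

### A. Proof of Lemma 1

Let $a(y)=\sqrt{1-p(|y|)}$ for $|y|\le1$, and $a(y)=0$ otherwise. Since $p(t)=1/(1+e^{2\cot\pi t})$ and $p(1-t)=1-p(t)$, the function $a$ is smooth, and $x_i$ is rounded to the integer $z$ with probability $a(x_i-z)^2$. Define $\varphi:\mathbb R\to\ell^2(\mathbb Z\times\{0,1\})$ by
$$\varphi(y)_{(z,0)}=a(y-z)\cos\tfrac{\pi y}2,\qquad \varphi(y)_{(z,1)}=a(y-z)\sin\tfrac{\pi y}2 .$$
This is a smooth curve of real unit vectors, and each of its derivatives is bounded. With $\psi(x)=\varphi(x_1)\otimes\dots\otimes\varphi(x_n)$, we have $U=\langle\psi,\chi\psi\rangle$, where $\chi$ acts as a diagonal operator of norm at most $1$.

Let $H(y,y')=\log\langle\varphi(y),\varphi(y')\rangle$ near the diagonal. On the diagonal, $H$ and its first derivatives vanish, because $\|\varphi\|=1$. Its derivatives of order $j$ are bounded there by an absolute constant $c_j$. For a unit vector $v$,
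$$\langle\psi(x+\lambda v),\psi(x+\lambda'v)\rangle=\exp\sum_iH(x_i+\lambda v_i,\,x_i+\lambda'v_i).$$
At $\lambda=\lambda'=0$, the exponent and its first derivatives vanish. Its derivatives of order $j\ge2$ have absolute value at most $c_j\sum_i|v_i|^j\le c_j$.

Applying $\partial_\lambda^k\partial_{\lambda'}^k$ therefore bounds $\|\partial_v^k\psi\|^2$ by an absolute constant. The Leibniz rule bounds $\partial_v^kU$, and polarization bounds $\|D^kU\|$. ∎

### B. Proof of Lemma 2

Let $d_1(z)=\min_y\{d(y)+\|y-z\|^2/(4\rho)\}$. Since $d$ is $1$-Lipschitz, so is $d_1$. For the same reason, $d_1\ge d-\rho$, and minimizers satisfy $\|y-z\|\le2\rho$. Likewise, maximizers in (3) satisfy $\|z-x\|\le\rho$. This proves the locality. Taking $z=x$ gives $\tilde d\ge d-\rho$, and taking $y=x$ gives $\tilde d\le d$.

The function $\tilde d+\|x\|^2/(2\rho)$ is a maximum of affine functions, so it is convex. Similarly, $d_1-\|z\|^2/(4\rho)$ is concave. Hence
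$$\tilde d(x)-\frac{\|x\|^2}{2\rho}=\max_z\Big\{d_1(z)-\frac{\|z\|^2}{4\rho}-\frac{\|2x-z\|^2}{4\rho}\Big\}$$
is concave, being a partial maximum of a jointly concave function. Every mollification of $\tilde d$ thus has Hessian of norm at most $1/\rho$. So $\tilde d$ is $C^1$ with $(1/\rho)$-Lipschitz gradient. Finally, $\sqrt n/(100\rho)=\varepsilon$. ∎

### C. Proof of Lemma 3

*Monotonicity.* Raising a bit increases $r(\omega_i)$ by $1$ and moves the center of $I_{\omega_i}$ by at most $1$, so the interval grows. The value $\beta_\sigma(y)$ is the product of the distances from $y$ to the two ends of $I_\sigma$, so it grows as well. This proves (P1). Note that all four intervals of coordinate $i$ lie in $[z_i^1-2,z_i^1+2]$.

*Stability of maximizers.* Choose a maximizer $y(\omega)$ in (4), and put $\zeta(\omega)=\nabla F(y(\omega))$. Write $\omega_i=(z_i,b_i)$. By the first-order condition, $y_i(\omega)$ is the point of $I_{\omega_i}$ closest to $z_i+\zeta_i/2$. Equivalently, it maximizes $\zeta_iy+\beta_{\omega_i}(y)$ over $y\in I_{\omega_i}$.

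If $\omega$ and $\omega'$ differ in $j$ labels, it follows that
$$\|y(\omega)-y(\omega')\|^2\le16j+\tfrac14\varepsilon^2\|y(\omega)-y(\omega')\|^2,$$
so $\|y(\omega)-y(\omega')\|^2\le32j$. For two independent copies of $\omega(x)$,
$$\sum_i\mathbb P(\omega_i\ne\omega_i')\le\sum_i(2W_i+2V_i)\le4s^2. \tag{8}$$
With $\eta=\mathbb E\zeta$, we obtain
$$\mathbb E\|\zeta-\eta\|^2=\tfrac12\mathbb E\|\zeta(\omega)-\zeta(\omega')\|^2\le64\varepsilon^2s^2. \tag{9}$$

*The additive part.* For $\sigma=(z,b)$ and $\theta\in\mathbb R$, direct computation gives
$$g(\sigma,\theta):=\max_{y\in I_\sigma}\{\theta y+\beta_\sigma(y)\}=\theta z+\int_0^{r(\sigma)}\max(2v,|\theta|)\,dv .$$
Put $\ell_i=g(\omega_i,\eta_i)$ and $\mu_i=\max(1,|\eta_i|)$. An increment of $\ell_i$ in $B_i$ is the integral of $\max(2v,|\eta_i|)$ over $[0,1]$ or $[1,2]$, and so lies in $[\mu_i,4\mu_i]$. An increment in $A_i$ is such an integral plus or minus $\eta_i$, and so lies in $[0,5\mu_i]$.

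*The remainder.* Let $N_0=G-\sum_i\ell_i$, and let $\omega'$ differ from $\omega$ only in label $i$. Write $\zeta_i=\zeta_i(\omega)$. Replace $y_i(\omega)$ by the maximizer that defines $g(\omega_i',\zeta_i)$. The new point is feasible for $\omega'$ and has moved by at most $4$. By Lemma 2,
$$G(\omega')-G(\omega)\ge g(\omega_i',\zeta_i)-g(\omega_i,\zeta_i)-8\varepsilon .$$
The function $\theta\mapsto g(\omega_i',\theta)-g(\omega_i,\theta)$ is $4$-Lipschitz, since its derivative is the difference of the two maximizers. Hence
$$N_0(\omega)-N_0(\omega')\le4|\zeta_i-\eta_i|+8\varepsilon .$$
Apply the Efron–Stein inequality to the $n$ labels. By (8) and (9),
$$\operatorname{Var}N_0\le32\cdot64\,\varepsilon^2s^2+128\,\varepsilon^2\cdot4s^2=2560\,\varepsilon^2s^2\le(s/110)^2 .$$
Add the constant $\mathbb EN_0$ to $\ell_1$ and take $N=N_0-\mathbb EN_0$. This proves (P2). ∎

### D. Proof of Lemma 4

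*Step 1: a correlation inequality.* By (P1), $\chi$ is nondecreasing. Let $J_i^A,J_i^B\ge0$ be its expected increments in $A_i$ and $B_i$. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$|\partial_iU|=p'(t_i)J_i^A+\pi\sqrt{V_i}\,J_i^B .$$
For $0<t_i<1$, (1) gives $\sqrt{V_i}\,p'(t_i)=\pi W_i/\sin\pi t_i\ge\pi W_i$. Therefore
$$\sqrt{V_i}\,|\partial_iU|\ge\pi(W_iJ_i^A+V_iJ_i^B)=\pi\operatorname{Cov}(\chi,A_i+B_i).$$
For $t_i\in\{0,1\}$ both sides vanish.

Let $\Phi$ be any function of the bits whose increments in $A_i$ and $B_i$ are at most $c_i\ge0$. Then $\sum_ic_i(A_i+B_i)-\Phi$ is nondecreasing. Since $\mathbb E\chi=U(x)=0$, the inequalities of Harris and Cauchy–Schwarz give
$$\mathbb E[\chi\Phi]\le\sum_ic_i\operatorname{Cov}(\chi,A_i+B_i)\le\frac1\pi\Big(\sum_ic_i^2V_i\Big)^{1/2}\|\nabla U\|. \tag{10}$$

If $s^2\le7$, take $\Phi=\chi$ and $c_i=2$. Then (10) gives $\|\nabla U\|\ge\pi/(2\sqrt7)$. From now on assume $s^2>7$.

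*Step 2: the spread of the additive part.* We use Esseen's method of characteristic functions [17]. Let $\ell=\sum_i\ell_i$, and let $Q\ge0$ be the least number with $\mathbb P(|\ell|\le Q)\ge0.9$. Then $\mathbb P(|\ell|\ge Q)\ge0.1$.

Put $T=\max(Q,1)$. For $0\le\lambda\le1/T$,
$$|\mathbb Ee^{\mathrm i\lambda\ell}|\ge0.9\cos1-0.1>e^{-1}.$$
Let $a_i=\ell_i(A_i,1)-\ell_i(A_i,0)\ge\mu_i$. Conditioning on $A_i$ and using Jensen's inequality,
$$|\mathbb Ee^{\mathrm i\lambda\ell_i}|^2\le1-2V_i\,\mathbb E(1-\cos\lambda a_i).$$
By independence and $1-y\le e^{-y}$, we get $\sum_iV_i\,\mathbb E(1-\cos\lambda a_i)\le1$. Average over $\lambda\in[0,1/T]$, and use $1-(\sin y)/y\ge\min(1,y^2)/7$ for $y>0$. This gives
$$\sum_iV_i\min(\mu_i,T)^2\le7T^2. \tag{11}$$
The left side is at least $s^2>7$. Hence $T>1$, so $T=Q$, and $s\le\sqrt7\,Q$.

*Step 3: the test function.* Let $[y]=\max(-Q,\min(y,Q))$ and $\Phi=[\ell]$. Since $\chi\cdot[G]=|[G]|$ and truncation is $1$-Lipschitz, we have $\chi\Phi\ge|[\ell]|-2|N|$. Thus
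$$\mathbb E[\chi\Phi]\ge\frac Q{10}-\frac{2\sqrt7\,Q}{110}\ge\frac Q{20}.$$
The increments of $\Phi$ in $A_i$ and $B_i$ are at most $c_i=5\min(\mu_i,Q)$. By (11), $\sum_ic_i^2V_i\le175Q^2$. Now (10) gives
$$\|\nabla U\|\ge\frac{\pi}{20\sqrt{175}}>\frac1{100}.\qquad∎$$

### E. Proof of Lemma 5

The boundary of $\{U\le0\}$ is the smooth hypersurface $\{U=0\}$. Let $q$ lie on it, and let $\nu=\nabla U(q)/\|\nabla U(q)\|$. A point $y$ of the open ball of radius $2\alpha_0$ centered at $q+2\alpha_0\nu$ satisfies $\|y-q\|^2<4\alpha_0\,\nu^\top(y-q)$. By (2),
$$U(y)\ge\tfrac1{100}\nu^\top(y-q)-\tfrac12K_2\|y-q\|^2>0 .$$
Similarly, $U<0$ on the opposite ball. Hence, for $|t|<2\alpha_0$, the point $q+t\nu$ has $q$ as its only closest boundary point, and
$$\delta(q+t\nu)=t. \tag{12}$$
Every point $x$ of the tube has this form, with $|t|<\alpha_0$.

Consider $\Xi(q,\lambda)=(q+\lambda\nabla U(q),\,U(q))$ on $\mathbb R^n\times\mathbb R$. At $\lambda=t/\|\nabla U(q)\|$ its value is $(x,0)$, and its derivative is
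$$\begin{pmatrix}P&\nabla U\\ \nabla U^\top&0\end{pmatrix},\qquad P=I+\lambda D^2U .$$
Since $|\lambda|K_2\le1/2$, the spectrum of $P$ lies in $[1/2,3/2]$. Also $\|\nabla U\|\le K_1$ and $\nabla U^\top P^{-1}\nabla U\ge\frac23\cdot10^{-4}$. By block inversion, $\|(D\Xi)^{-1}\|$ has an absolute bound. So does every $\|D^k\Xi\|$ at this point, by Lemma 1.

Thus $\Xi$ has a smooth local inverse. The chain rule bounds its derivatives at $(x,0)$ in terms of these operator norms alone, so the bounds do not involve $n$. For $x'$ near $x$, (12) gives $\delta(x')=\lambda'\|\nabla U(q')\|$, where $(q',\lambda')=\Xi^{-1}(x',0)$. Since $\|\nabla U(q)\|\ge1/100$, another use of the chain rule gives absolute bounds on all derivatives of $\delta$ at $x$. ∎

### F. Proof of Theorem 1

All assertions are invariant under a change of the unit of length. We use (2) and take $C=1203/\alpha_0$.

i) For any value of $\omega(x)$, a feasible point $y$ in (4) satisfies $\|y-x\|\le3\sqrt n$ and $0\le\sum_i\beta_{\omega_i}(y_i)\le4n$. By Lemma 2, $F(y)>0$ if $d(x)>L+103\sqrt n$, and $F(y)\le-4n$ if $d(x)\le L-403\sqrt n$. Hence
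$$U=-1\ \text{ on }\{d\le r_a+697\sqrt n\},\qquad U=1\ \text{ on }\{d>r_a+1203\sqrt n\}. \tag{13}$$

ii) Combine Lemmas 1, 3, 4 and 5.

iii) Note that $\alpha_0\le\sqrt n$ and $\mathcal S(x)\subset\mathcal O$. If $d(x)>r_a+1204\sqrt n$, both sides are empty by (13). Otherwise, since $x\notin\mathbf M(\mathcal O)^\circ$,
$$697\sqrt n<d(x)\le r_a+1204\sqrt n .$$
By Lemma 2, the restriction of $U$ to $\mathcal B_\alpha(x)$ depends only on $d$ on $\mathcal B_{304\sqrt n}(x)$. Let $y$ lie in this ball, and let $q\in\mathcal O$ be closest to $y$. Then $d(y)>393\sqrt n>\|y-x\|$. So $x$ lies in the open ball of radius $d(y)$ about $y$. That ball misses $\mathcal O$ and contains $[x,q)$. Moreover,
$$\|q-x\|\le d(x)+608\sqrt n\le r_a+1812\sqrt n\le R_s .$$
Thus $q\in\mathcal S(x)$, and $d(y,\mathcal S(x))=d(y)$, as required.

iv) Enlarging $\mathcal O$ can only decrease $d$, $F$, $G$ and $U$. Each of (1), (3) and (4) commutes with permutations and sign changes of the coordinates. ∎

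### G. Proof of Lemma 6

Give the point $ja$ the weight $2^{1-k}\binom kj$, for $0\le j\le k$. The even indices define a probability measure $P_0$, and the odd ones a probability measure $P_1$. For $g\in C^k(\mathbb R)$, the difference $\int g\,dP_0-\int g\,dP_1$ is, up to sign, $2^{1-k}$ times a $k$th finite difference with step $a$. Its absolute value is therefore at most $2^{1-k}a^k\sup|g^{(k)}|$.

Replace $P_0$ by $P_1$ one coordinate at a time, as in Lindeberg's method. This gives
$$1=\int f\,dP_1^{\otimes n}-\int f\,dP_0^{\otimes n}\le n\,2^{1-k}a^k\sup\|D^kf\|.\qquad∎$$

### H. Proof of Theorem 2

i) Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For any $(\alpha,k,\Gamma)$-regular set, $f=\vartheta(\delta/\alpha)$ is $C^k$ on $\mathbb R^n$ and satisfies $\|D^kf\|\le\Gamma'\alpha^{-k}$, where $\Gamma'=\Gamma'(k,\Gamma)$.

Take $a=\alpha(n\Gamma')^{-1/k}$ and $\mathcal O=\mathcal E_0$, and form $f$ from $\mathbf M(\mathcal O)$. Then $f=0$ on $\mathcal E_0$ and $\|D^kf\|\le1/(na^k)$. By Lemma 6, $f\ne1$ at some point of $\mathcal E_1$. That point is within $\alpha/2$ of $\mathbf M(\mathcal O)$ and at distance at least $a\sqrt n$ from $\mathcal O$. This proves i), with $c=(\Gamma')^{-1/k}$.

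ii) Take $\mathcal O=\{-\alpha/2,\alpha/2\}^n$. Then $\mathcal M=\mathbf M(\mathcal O)$ is invariant under all coordinate reflections. Choose $x\in\mathcal M$ with as many zero coordinates as possible.

Suppose that $0<|x_i|<\alpha$ for some $i$, and let $x'$ be $x$ with that coordinate set to zero. Then $x'$ has a unique closest point in $\mathcal M$. By uniqueness, this point is fixed by every coordinate reflection that fixes $x'$. It therefore has more zero coordinates than $x$, a contradiction.

So each $|x_i|$ is either $0$ or at least $\alpha$, and $d(x,\mathcal O)\ge\sqrt n\,\alpha/2$. ∎

### I. Proof of Lemma 7

Let $x_h$ be the hit point, so that $h=\|x_h\|$ and $b:=\delta(x_h)\in[0,\alpha/2]$. Since $\delta(0)>\alpha$, we have $h>\alpha/2$. Let $S\subset\mathcal V$ be the component of $\{\delta=b\}$ through $x_h$. It is a compact connected smooth hypersurface, and the robot stays on it while $m=1$.

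*The trajectory is dense in $S$ unless it jumps.* The pulse $a\,\varpi(\cdot)e_i$ acts as the time-$a$ flow of $X_i=(I-\nu\nu^\top)e_i$. A word followed by its reversal therefore returns the robot to $x_h$, and the robot visits the image of $x_h$ under every word. The $X_i$ span each tangent space, so the orbits of the group generated by their flows are open. Since $S$ is connected, there is one orbit. By continuity, rational flow times reach a dense subset of it.

*The origin lies on the free side of $S$.* By the Jordan–Brouwer theorem, $\mathbb R^n\setminus S$ has two components $S_+$ and $S_-$, with $\nu$ pointing into $S_+$. Join $x_h$ to $0$ by a path in $\mathcal V$. Move each point $x$ of the path with $\delta(x)<3\alpha/4$ to $x+(3\alpha/4-\delta(x))\nu(x)$. By (12), the new path starts in $S_+$ and stays in $\{\delta\ge3\alpha/4\}$. Hence $0\in S_+$.

*There is an exit.* Let $q\in S$ be closest to the origin. Then $\mathcal B^\circ_{\|q\|}(0)\subset S_+$, so $\nu(q)=-q/\|q\|$. Put $y=x_h-\alpha\nu(x_h)$. By (12), $\delta(y)=b-\alpha$, so $\delta<b$ on $\mathcal B_\alpha^\circ(y)$. This ball misses $S$ and contains $x_h-t\nu(x_h)$ for small $t>0$, so it lies in $S_-$. The two balls are thus disjoint. Since $x_h^\top\nu(x_h)\ge0$,
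$$\|q\|+\alpha\le\|y\|\le\sqrt{h^2+\alpha^2}.$$
Using $h>\alpha/2$, we obtain
$$h-\|q\|\ge h+\alpha-\sqrt{h^2+\alpha^2}\ge\tfrac12(3-\sqrt5)\alpha>\alpha/4 .$$
So a neighborhood of $q$ in $S$ lies in $\mathcal J_1\setminus\mathcal F_1$. By density, the solution cannot flow forever. It can always continue to flow from outside $\mathcal J_1$, so it jumps from $\mathcal J_1$ after finite time. ∎

### J. Proof of Theorem 3

In mode $0$, outside $\mathcal J_0$, either $\delta>\alpha/2$ or $\dot\delta=-\kappa x^\top\nu>0$. In both cases the flow continues in $\mathcal F_0$. In mode $1$, Lemma 7 applies. Since $\mathcal V$ is compact, there is no finite escape. This proves i).

The norm $\|x\|$ does not increase in mode $0$. Each avoidance phase ends at least $\alpha/4$ closer to the origin than it began. There are thus at most $4\|x_0\|/\alpha$ such phases, with two jumps each. This proves iii).

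After the last jump, $\dot x=-\kappa x$, so $x\to0$. Finally, $\delta>\alpha/2$ on $\mathcal B_{\alpha/2}(0)$, so a solution starting there never jumps. This proves ii). ∎

### K. Proof of Proposition 1

Raising a bit increases $\sum_ir(\omega_i)=\sum_i(A_i+B_i)$ by $1$ and changes $d(z)$ by at most $1$. So (P1) holds. The Efron–Stein inequality gives $\operatorname{Var}d(z)\le\sum_iW_i\le s^2$. So (P2) holds with $\mu_i=1$ and $N=(d(z)-\mathbb E\,d(z))/110$. Items ii) and iv) follow as in Appendix F.

Since $\|z-x\|\le\sqrt n$ and $0\le\sum_ir(\omega_i)\le2n$, we have $U=-1$ on $\{d\le r_a+9n\}$ and $U=1$ on $\{d>r_a+231n\}$. This gives i).

The restriction of $U$ to $\mathcal B_\alpha(x)$ depends only on $d$ on $\mathcal B_{2n}(x)$. For iii), it remains to consider $9n<d(x)\le r_a+232n$. The argument of Appendix F then shows that the relevant closest points are visible and lie within $r_a+236n$ of $x$.

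Each sample of $\chi(\omega(x))\in\{-1,1\}$ needs one evaluation of $d$, so the last assertion follows from Hoeffding's inequality. ∎
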